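\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\Ulin}{U^{\mathrm{lin}}}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\app}{app}
\DeclareMathOperator{\gel}{gel}
\DeclareMathOperator{\man}{man}

\title{A Sharp Pok\'emon Theorem:\\ How Much Unfairness Escapes Every Checklist}
\author{Claude}
\date{Autonomous unpublished manuscript}

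\begin{document}
\maketitle

\begin{abstract}
Two groups can pass any finite list of fairness criteria and still differ. We determine by how much. The quantitative Pok\'emon theorem of Smola and Smola treats linear criteria and a class of discrepancies that need not come from any two groups. We treat actual groups and all continuous criteria, for every population and every bounded kernel. Up to universal constants and a factor of two in the number of criteria, the answer is the square root of an eigenvalue of an optimally reweighted covariance operator. The unweighted covariance can give the wrong exponent, and its eigendirections can be polynomially worse than the best checklist. We also find the exact worst-case advantage of nonlinear criteria: it is of order $\sqrt{\log m}$ for lists of equal length $m$, and constant once the linear list is twice as long. For operators from $\ell_\infty^N$ to Hilbert space, this lowers the factor $\sqrt m$ between approximation and manifold numbers to the optimal $\sqrt{\log m}$.
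\end{abstract}

\section{Introduction}

An audit for fairness compares two groups on a list of statistics, such as selection rates, error rates and predictive values. The classical impossibility theorems say that some short lists cannot be passed \cite{kmr,chouldechova}. The Pok\'emon theorem of Smola and Smola \cite{pokemon} says that passing a list is not enough either, because the groups may differ in a direction that the list overlooks.

Their quantitative theorem measures the overlooked difference by the maximum mean discrepancy (MMD). Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the pooled covariance operator. With no assumption on the groups, the theorem says that the first $m$ eigendirections leave at most $2\sqrt{\lambda_{m+1}}$, and that no $m$ linear criteria do better over a certain ellipsoid of discrepancies. As its authors point out, a vector in this ellipsoid need not be the difference of two distributions. \emph{How far apart can two actual groups be while passing the best checklist?}

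The lower bound also relies on linearity. Many criteria in use, including predictive parity and equality of calibration errors, are nonlinear in the distribution, and one such criterion can depend on infinitely many expectations. \emph{Can nonlinear criteria catch more?}

Our contributions settle the two questions.
\begin{enumerate}[leftmargin=1.5em,itemsep=1pt]
\item \textbf{Sharp Pok\'emon Theorem.} The residual unfairness left by the best $m$ continuous criteria lies between $\frac1{11}\sqrt{\Lambda_{2m+1}}$ and $2\sqrt{\Lambda_{m+1}}$, where the $\Lambda_j$ are reweighted eigenvalues. No condition on smoothness, eigendecay or eigenfunctions is needed (Section~\ref{sec:main}).
\item \textbf{The True Rates.} If $\lambda_j\asymp j^{-\alpha}$, the possible decay exponents of the residual are exactly those in $[\alpha/2,\alpha-1/2]$. The ellipsoid always predicts $\alpha/2$ (Section~\ref{sec:rates}).
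\item \textbf{The Power of Nonlinear Criteria.} For all $m\le n$, we determine up to a universal constant the largest factor by which $m$ nonlinear criteria can beat $n$ linear ones (Section~\ref{sec:power}).
\end{enumerate}

\section{Background}

\subsection{Groups as Splits of a Population}

Let $k$ be a measurable kernel on $\Xs$ with $k(x,x)\le\kappa^2$, separable reproducing kernel Hilbert space $\Hs$, and feature map $\phi$. A point of $\Xs$ may include the outcome as well as the features. Fix a distribution $Q$, the \emph{population}. Unmarked expectations are under $Q$, and unmarked norms and inner products are those of $\Hs$. Put
\[
\bar f:=f-\E f,\qquad \bar\phi:=\phi-\E\phi,\qquad
\Sigma:=\E[\bar\phi\otimes\bar\phi],\qquad \Gamma h:=\E[h\bar\phi].
\]
The eigenvalues and eigenvectors of $\Sigma$ are $\lambda_j$ and $e_j$. We list eigenvalues in decreasing order and pad finite lists with zeros.

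A \emph{split} is a pair of distributions $(P_a,P_b)$ with $\frac12(P_a+P_b)=Q$, which is the pooling used in \cite{pokemon}. Equivalently, $P_a=(1+h)Q$ and $P_b=(1-h)Q$, where $|h|\le1$ and $\E h=0$. We identify the split with $h$. Its discrepancy is
\[
\delta:=\E_{P_a}\phi-\E_{P_b}\phi=2\Gamma h,\qquad \MMD(P_a,P_b)=\|\delta\|.
\]

\subsection{Criteria as Odd Functions}

A \emph{criterion} is a real function $C$ of the split that is continuous in $L^1(Q)$, that is, in total variation, and changes sign when the groups are swapped: $C(-h)=-C(h)$. It is satisfied when $C(h)=0$. Every continuous statistic $T$ gives a criterion $T(P_a)-T(P_b)$. Predictive parity is a criterion once its denominators are cleared. A criterion is \emph{linear} if it equals $\E_{P_a}c-\E_{P_b}c$ for some $c\in L^1(Q)$.

If either requirement is dropped, a single function certifies $\delta=0$. Without oddness we could use $\|\delta\|$, and without continuity the sign of the first nonzero coordinate of $\delta$.

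The \emph{optimal residual} is
\[
U_m:=\inf_{C_1,\dots,C_m}\ \sup\bigl\{\|\delta\| : h\text{ is a split with }C_1(h)=\dots=C_m(h)=0\bigr\}.
\]
We write $\Ulin_m$ when the infimum is restricted to linear criteria.

\subsection{Related Work}

Theorem~3.2 of \cite{pokemon} gives the minimax residual $R\lambda_{m+1}^r$ for test functions in $\Hs$, over the ellipsoid
\begin{equation}\label{eq:source}
\{\Sigma^ru:\|u\|\le R\}.
\end{equation}
For $r=1/2$ and $R=2$ this set contains the discrepancy of every split, so $U_m\le2\sqrt{\lambda_{m+1}}$. That paper has two lower bounds for actual groups. Its Lemma~B.1 gives a positive residual of unspecified size. Its Lemma~B.3 treats the one checklist $e_1,\dots,e_m$ and assumes uniformly bounded eigenfunctions.

Nonlinear checklists are related to manifold widths \cite{dhm}. These are known exactly for the cube \cite{khodulev} and in order for Sobolev and Besov balls \cite{siegel}. We follow Siegel \cite{siegel} in proving lower bounds through odd maps from spheres and a smoothed sign function. His spheres come from linear subspaces, and ours must be found for an arbitrary operator. The best comparison we know for arbitrary operators into Hilbert space is Ullrich's \cite{ullrich-s}: all $s$-numbers of index $m$, manifold numbers included, agree within a factor $\sqrt{e(m+1)}$. Comparisons through volume and entropy \cite{ptj} do not directly bound manifold widths from below, because those widths fail Carl's inequality (see \cite{siegel}).

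Reweighting is the change of density of Grothendieck and Maurey \cite{maurey}, and our case $m=n=0$ is the little Grothendieck theorem with a worse constant. Eigenvalues optimized over weights also appear in Cheeger inequalities \cite{klt}. For graph $p$-Laplacians, Deidda, Segala and Putti \cite{deidda} identify the Morse index of a nonlinear Rayleigh quotient with an index in a weighted linear spectrum, and \cite{dtz} relates that index to variational eigenvalues. Our Hessian computation is of the same kind. Splitting a measure into two halves that agree on finitely many integrals goes back at least to Hobby and Rice \cite{hobby}.

\section{The Sharp Pok\'emon Theorem}\label{sec:main}

\subsection{Reweighted Eigenvalues}

The ellipsoid comes from relaxing $|h|\le1$ to $\E h^2\le1$, but many other relaxations are equally valid. Call a measurable function $w$ a \emph{weight} if $\inf w>0$ and $\E w\le1$. Every split has $\E[wh^2]\le1$. Define
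\[
\Sigma_w:=\E\Bigl[\frac{\bar\phi\otimes\bar\phi}{w}\Bigr],\qquad
\|f\|_w^2:=\inner{f}{\Sigma_wf}=\E\Bigl[\frac{\bar f^2}{w}\Bigr],\qquad
\Lambda_j:=\inf_w\lambda_j(\Sigma_w).
\]
The constant weight shows that $\Lambda_j\le\lambda_j$. Let $\Pi$ project onto the orthogonal complement of the first $m$ eigenvectors of $\Sigma_w$. Cauchy--Schwarz gives $\inner{f}{\Gamma h}^2\le\|f\|_w^2\,\E[wh^2]$. Maximizing over unit $f$ in the range of $\Pi$, we get, for every bounded $h$,
\begin{equation}\label{eq:upper}
\|\Pi\Gamma h\|^2\le\lambda_{m+1}(\Sigma_w)\,\E[wh^2].
\end{equation}

\subsection{Quantitative Theorem}

The best of these relaxations loses almost nothing, even against nonlinear criteria. For integers $0\le m\le n$, put
\[
L(m,n):=1+\log\frac{n+1}{n-m+1}.
\]

\begin{theorem}[Sharp Pok\'emon theorem]\label{thm:main}
For every $k$ and $Q$ as above and all $0\le m\le n$,
\begin{equation}\label{eq:main}
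\frac18\sqrt{\frac{\Lambda_{n+1}}{L(m,n)}}\;\le\;U_m\;\le\;\Ulin_m\;\le\;2\sqrt{\Lambda_{m+1}}.
\end{equation}
In particular, $\frac1{11}\sqrt{\Lambda_{2m+1}}\le U_m\le2\sqrt{\Lambda_{m+1}}$. The upper bound needs only test functions in $\Hs$. If $Q$ is atomless, the lower bound holds even when $P_a$ and $P_b$ are required to be mutually singular.
\end{theorem}

The lower bound comes from one family of splits that defeats all checklists.

\begin{proposition}[A sphere of unfair splits]\label{prop:sphere}
For $0\le m\le n$, there is an odd, $L^1(Q)$-continuous map $\theta\mapsto h_\theta$ from the sphere $\Sph^m\subset\R^{m+1}$ to the splits, with
\[
\|2\Gamma h_\theta\|\ge\tfrac18\sqrt{\Lambda_{n+1}/L(m,n)}\qquad\text{for all }\theta.
\]
If $Q$ is atomless, every $h_\theta$ can be taken with values in $\{-1,1\}$.
\end{proposition}

\begin{proof}[Proof sketch]
We look for a sphere of unit functions $f$ with $\E|\bar f|$ large, and split by the sign of $\bar f$. Replace the $L^1$ norm by an $L^p$ norm with $p>1$. At every point, its Hessian dominates a multiple of some $\Sigma_w$. So every critical point with a small value has at least $m+1$ ascending directions, and by Morse theory such points cannot stop an $m$-sphere from moving upward. A change of density and the removal of $n-m$ dimensions return us to $L^1$ at constant cost, provided $p-1$ is of order $1/L(m,n)$. Appendix~\ref{app:main} has the full proof.
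\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the first $m$ eigenvectors of $\Sigma_w$ as test functions. A split that passes has $\delta=\Pi\delta$, so \eqref{eq:upper} gives $\|\delta\|^2\le4\lambda_{m+1}(\Sigma_w)$. The infimum over $w$ is the upper bound. Conversely, for any criteria, $\theta\mapsto(C_i(h_\theta))_{i\le m}$ is an odd continuous map $\Sph^m\to\R^m$. By the Borsuk--Ulam theorem it has a zero, which gives the lower bound. Finally, $8\sqrt{L(m,2m)}\le8\sqrt{1+\log2}<11$.
\end{proof}

\paragraph{Implications.}
An atomless population can be cut into two disjoint halves that pass any given checklist and whose MMD is at least the left side of \eqref{eq:main}. If $k$ is characteristic and $Q$ is not made of finitely many atoms, then $\Gamma$ is injective on the infinite-dimensional space of bounded mean-zero functions. Thus $\Sigma$ has infinite rank, and every $U_m$ is positive by Theorem~\ref{thm:rates}(i) below. This recovers the qualitative Pok\'emon theorem for all continuous criteria.

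\paragraph{Computing the checklist.}
Suppose $Q$ has masses $q_i$ at finitely many points $x_i$, and let $G$ have columns $q_i\bar\phi(x_i)$. Consider the semidefinite program
\[
\min\ \tr D\quad\text{subject to}\quad D\text{ diagonal},\quad 0\preceq B\preceq I,\quad \tr B\le2m,\quad G^\top(I-B)G\preceq D.
\]
Its value is at most $\Lambda_{2m+1}$, by \eqref{eq:upper}. At most $4m$ eigenvalues of an optimal $B$ exceed $1/2$. A split that passes the corresponding eigenvectors has $\|\delta\|^2\le2\inner{\delta}{(I-B)\delta}\le8\tr D$. These linear criteria therefore leave at most $32\,U_m$.

\subsection{Other Criteria and Other Groups}

\paragraph{Adaptive audits.}
An auditor might measure $q\ge1$ continuous functions of the split, not necessarily odd, choosing each after seeing the earlier values. Say that a split passes if swapping the groups changes no reading. The optimal residual $U^{\mathrm{ad}}_q$ then satisfies
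\[
\tfrac1{11}\sqrt{\Lambda_{2^{q+1}-1}}\le U^{\mathrm{ad}}_q\le2\sqrt{\Lambda_{2^{q-1}+1}}.
\]
For the lower bound, any $q$ adaptive continuous measurements agree at some antipodal pair of $\Sph^{2^q-1}$ \cite[Theorem~1]{ullrich-bu}. Apply this to Proposition~\ref{prop:sphere} with $m=2^q-1$ and $n=2m$. For the upper bound, $q$ such measurements recover a vector in $\R^{2^{q-1}}$ to any prescribed accuracy \cite[Theorem~1]{knu}. Apply this to the leading coordinates of $\delta$ in an eigenbasis of $\Sigma_w$. Swapping the groups negates these coordinates, so they are arbitrarily small for a split that passes, and \eqref{eq:upper} bounds the rest.

\paragraph{Source conditions.}
Suppose we admit only splits whose discrepancy lies in \eqref{eq:source}. Every split has $\delta=\Sigma^{1/2}u$ with $\|u\|\le2$ \cite[Proposition~B.2]{pokemon}. For $r\le1/2$, the splits $\tau h_\theta$ with $\tau=\min\{1,R\lambda_1^{r-1/2}/2\}$ are therefore admitted, and \eqref{eq:main} holds with its left side multiplied by $\tau$.

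For $r>1$, take $m$ so large that $\kappa R\lambda_{m+1}^{r-1}\le1$, and assume $\lambda_{m+1}>0$. For each unit $f$ in the span of $e_1,\dots,e_{m+1}$, the function $h=\frac12R\lambda_{m+1}^r\overline{\Sigma^{-1}f}$ is an admitted split with $\delta=R\lambda_{m+1}^rf$. By Borsuk--Ulam, the value $R\lambda_{m+1}^r$ of \cite{pokemon} is then exact for actual groups and all criteria.

\section{The True Rates}\label{sec:rates}

Under eigendecay $\lambda_j\asymp j^{-\alpha}$, the ellipsoid gives the rate $m^{-\alpha/2}$ and recommends the eigendirections of $\Sigma$. \emph{Do these conclusions hold for actual groups?} They do when the eigenfunctions are bounded, and both can fail otherwise.

\begin{theorem}[All possible rates]\label{thm:rates}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=1pt]
\item For every population,
$\ \frac1{22\kappa}\bigl(\sum_{j>2m}\lambda_j^2\bigr)^{1/2}\le U_m\le2\sqrt{\lambda_{m+1}}$.
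\item If $|\bar e_j|\le M\sqrt{\lambda_j}$ for all $j$, then $U_m\ge\sqrt{\lambda_{4m}}/(16M)$ for $m\ge1$.
\item For all $\alpha>1$ and $\gamma\in[\alpha/2,\alpha-1/2]$, there are a bounded characteristic kernel and a population with $\lambda_j\asymp j^{-\alpha}$ and $U_m\asymp\Ulin_m\asymp m^{-\gamma}$, for which the checklist $e_1,\dots,e_m$ leaves a residual $\asymp m^{-\alpha/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Summing \eqref{eq:upper} over functions with a bounded sum of squares eliminates the weight, which gives (i) and (ii). For (iii), half of the population consists of rare types and half is spread over a circle. The rare types fill the spectrum of $\Sigma$ but carry too little mass to separate the groups (Appendix~\ref{app:rates}).
\end{proof}

\paragraph{Implications.}
By (i), no exponent outside $[\alpha/2,\alpha-1/2]$ occurs, and by (iii) every exponent inside does. To reach residual $\varepsilon$, the eigendirections of $\Sigma$ can need order $\varepsilon^{-2/\alpha}$ criteria where order $\varepsilon^{-2/(2\alpha-1)}$ suffice.

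\section{The Power of Nonlinear Criteria}\label{sec:power}

Theorem~\ref{thm:main} leaves nonlinear criteria a possible advantage of $\sqrt{L(m,n)}$. \emph{Can they use it?} They can, for every $m$ and $n$.

We state the result also for linear operators $S$ from $\ell_\infty^N$ to a Hilbert space. The approximation, Gelfand and manifold numbers of $S$ are
\begin{gather*}
\app_n(S):=\inf_{\operatorname{rank}A\le n}\|S-A\|,\qquad
\gel_n(S):=\inf_{\operatorname{codim}Z\le n}\|S|_Z\|,\\
\man_m(S):=\inf_{\psi,\Psi}\ \sup_{\|u\|_\infty\le1}\|Su-\Psi(\psi(u))\|,
\end{gather*}
where the encoder $\psi$ maps the cube continuously to $\R^m$ and the decoder $\Psi$ is continuous on $\R^m$.

\begin{theorem}[Nonlinear against linear]\label{thm:power}
There is a universal $c>0$ such that the following holds for all $0\le m\le n$, with $L=L(m,n)$.
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=1pt]
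\item Every population has $\Ulin_n\le16\sqrt L\,U_m$. Every $S$ has $\gel_n(S)\le\app_n(S)\le16\sqrt L\,\man_m(S)$.
\item Some finite population with a characteristic kernel has $\Ulin_n\ge c\sqrt L\,U_m>0$. Some $S$ has $\gel_n(S)\ge c\sqrt L\,\man_m(S)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Part (i) follows from \eqref{eq:upper} and \eqref{eq:main}. For (ii), we build a section of the cube that behaves like a product of cross-polytopes but has few facets. Stretching the other directions forces any checklist to spend most of its criteria on reaching this section. Inside it, thresholding beats linear measurements (Appendix~\ref{app:power}).
\end{proof}

\paragraph{Implications.}
For lists of equal length, the worst-case advantage of nonlinear criteria is of order $\sqrt{\log m}$. If the linear list is longer by a fraction $\varepsilon\in[1/m,1/2]$, it is of order $\sqrt{\log(1/\varepsilon)}$. For operators on $\ell_\infty^N$, the factor $\sqrt{e(m+1)}$ between $\app_m$ and $\man_m$ that follows from \cite{ullrich-s} becomes $16\sqrt{1+\log(m+1)}$, independently of $N$, and this order is optimal.

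\section{Discussion}

\paragraph{Scope and open problems.}
Our results concern the worst split of a known population into two groups. A particular split can leave much less, and we do not study sampling error. We have not optimized the constants. A matching formula under an additional source condition with $1/2<r\le1$ remains open.

\paragraph{Choosing a checklist.}
Variance can overstate how much unfairness a direction is able to hide, because it may come from a small part of the population. Reweighting corrects for this, and the gain can be polynomial in the length of the list. The further gain from nonlinear criteria is at most a constant once the linear list is doubled.

\appendix

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

We prove Proposition~\ref{prop:sphere} after three lemmas. For a finite-dimensional subspace $E\subset\Hs$, let $\lambda_j(w,E)$ be the $j$th eigenvalue of the form $\|\cdot\|_w^2$ on $E$, and let $\Lambda_j(E):=\inf_w\lambda_j(w,E)$. By interlacing,
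\begin{equation}\label{eq:interlace}
\Lambda_j(E')\ge\Lambda_{j+s}(E)\qquad\text{if $E'\subset E$ has codimension at most $s$.}
\end{equation}
For a weight $\nu$ with $\E\nu=1$, write
\[
N_p(f):=\bigl(\E[\nu\,|\bar f/\nu|^p]\bigr)^{1/p}.
\]
This is the $L^p$ norm of $\bar f/\nu$ under the probability measure $\nu Q$. The seminorm $N_1(f)=\E|\bar f|$ does not depend on $\nu$, and $N_1(f)\le N_2(f)=\|f\|_\nu$.

\subsection{Reduction to Finite Dimensions}

\begin{lemma}\label{lem:finite}
The supremum of $\Lambda_j(E)$ over finite-dimensional $E$ is at least $\Lambda_j$.
\end{lemma}

\begin{proof}
Let $E$ be spanned by the first $N$ eigenvectors of $\Sigma$, with orthogonal projection $P$. Given a weight $w$ and $t\in(0,1)$, the function $w'=(1-t)w+t$ is a weight. Let $f\in\Hs$ be a unit vector orthogonal to the first $j-1$ eigenvectors of $\|\cdot\|_w^2$ on $E$. Then
\[
\|f\|_{w'}\le\|Pf\|_{w'}+\|f-Pf\|_{w'}\le\sqrt{\lambda_j(w,E)/(1-t)}+\sqrt{\lambda_{N+1}/t}.
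\]
The min--max principle and the infimum over $w$ give $\sqrt{\Lambda_j}\le\sqrt{\Lambda_j(E)/(1-t)}+\sqrt{\lambda_{N+1}/t}$. Let $N\to\infty$ and then $t\to0$.
\end{proof}

\subsection{A Sphere of Functions with Large \texorpdfstring{$L^p$}{Lp} Norm}

We use two facts about a closed manifold \cite[\S3 and \S6]{milnor}. Morse functions are dense among smooth functions in the $C^2$ topology. If $a$ is a regular value of a Morse function $F$, the manifold is obtained from $\{F\ge a\}$, up to homotopy, by attaching one cell for each critical point with $F<a$. The dimension of that cell is the number of positive eigenvalues of the Hessian.

\begin{lemma}\label{lem:morse}
Let $E\subset\Hs$ be finite-dimensional, let $\nu$ be a weight with $\E\nu=1$, let $1<p\le2$, and let $0<t<\sqrt{(p-1)\Lambda_{m+1}(E)}$. There is an odd continuous map $\theta\mapsto g_\theta$ from $\Sph^m$ to the unit sphere of $E$ with $N_p(g_\theta)\ge t$ for all $\theta$.
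\end{lemma}

\begin{proof}
Write $\Lambda=\Lambda_{m+1}(E)$. Since $\Lambda>0$, we have $\dim E\ge m+1$. Choose $\epsilon>0$ and $a$ with
\[
(t+\epsilon)^p<a<\bigl((p-1)\Lambda\bigr)^{p/2}.
\]
For $f\in E\setminus\{0\}$, set
\[
r_f:=\bigl((\bar f/\nu)^2+\epsilon^2\|f\|^2\bigr)^{1/2},\qquad F(f):=\E[\nu r_f^p].
\]
The ratio $r_f(x)/\|f\|$ is bounded above and away from zero, so we may differentiate under the expectation. Thus $F$ is smooth, even and homogeneous of degree $p$. On the unit sphere, Minkowski's inequality gives $F^{1/p}\le N_p+\epsilon$.

\emph{The Hessian dominates a reweighted covariance.} On a Euclidean space, the Hessian of $z\mapsto|z|^p$ is at least $p(p-1)|z|^{p-2}I$. Apply this to $z=(\bar f(x)/\nu(x),\epsilon f)\in\R\oplus E$, which is linear in $f$. For all $g\in E$,
\[
D^2F(f)[g,g]\ge p(p-1)\,\E\Bigl[\frac{\bar g^2}{\nu r_f^{2-p}}\Bigr]
=p(p-1)F(f)^{1-2/p}\|g\|_w^2,\qquad
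w:=\frac{\nu r_f^{2-p}}{F(f)^{(2-p)/p}}.
\]
Since $2-p\le p$, Jensen's inequality gives $\E w\le1$, and $w$ is a weight. So $D^2F(f)$ has at least $m+1$ eigenvalues that are at least $p(p-1)F(f)^{1-2/p}\Lambda$. When $F(f)\le a$, this number is strictly larger than $pF(f)$.

\emph{Low critical points have many ascending directions.} Let $f$ be a critical point of $F$ on the unit sphere, with $F(f)\le a$. Homogeneity gives $\nabla F(f)=pF(f)f$ and $D^2F(f)f=(p-1)pF(f)f$. Hence $f$ is an eigenvector whose eigenvalue is at most $pF(f)$, and the $m+1$ eigenvectors found above are orthogonal to $f$. The Hessian of $F$ on the sphere is $D^2F(f)-pF(f)I$ restricted to $f^\perp$. It therefore has at least $m+1$ positive eigenvalues.

\emph{Moving a sphere upward.} Regard $F$ as a function on the projective space $\mathbb P(E)$. If a Morse function $\tilde F$ is close enough to $F$ in $C^2$, each of its critical points with $\tilde F\le a$ also has at least $m+1$ positive Hessian eigenvalues. Otherwise, a limit of counterexamples would contradict the previous paragraph. Adding a small constant makes $a$ a regular value, and we may assume that
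\[
\{\tilde F\ge a\}\subset\{F\ge(t+\epsilon)^p\}\subset\{N_p\ge t\}.
\]
Now $\mathbb P(E)$ arises from $\{\tilde F\ge a\}$ by attaching cells of dimension at least $m+1$. By cellular approximation, a linear embedding $\mathbb{RP}^m\to\mathbb P(E)$ is homotopic to a map into $\{\tilde F\ge a\}$.

Lift this homotopy to maps $H_\tau$ from $\Sph^m$ to the unit sphere of $E$, starting from the linear embedding $H_0$. The maps $\theta\mapsto-H_\tau(-\theta)$ form a lift with the same start. By uniqueness of lifts, each $H_\tau$ is odd. Take $g_\theta=H_1(\theta)$.
\end{proof}

\subsection{A Change of Density}

The next lemma is a version of Kashin's theorem \cite{kashin}, proved by the standard mean-width argument. It rests on two published results.

\emph{Lewis's theorem} \cite{lewis}. Every $d$-dimensional subspace of $L^1(Q)$ has a basis $v_1,\dots,v_d$ such that $\E[v_iv_j/\nu_1]=\Ind[i=j]$, where $\nu_1=(d^{-1}\sum_iv_i^2)^{1/2}$ and $0/0=0$. Summing over $i=j$ shows that $\E\nu_1=1$.

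\emph{Gordon's inequality} \cite{gordon}. Let $T\subset\Sph^{d-1}$ be closed and nonempty, and let the matrix $G\in\R^{s\times d}$ and the vector $\xi\in\R^d$ have independent standard Gaussian entries. Then
\[
\E_G\min_{x\in T}|Gx|\ge\frac{s}{\sqrt{s+1}}-\E_\xi\max_{x\in T}\xi^\top x.
\]

\begin{lemma}\label{lem:density}
Let $V\subset L^1(Q)$ have dimension $d\le n$, let $0\le s\le n$, and put $A=7(n+1)/(s+1)$. There are $\nu_1\ge0$ with $\E\nu_1=1$ and a subspace $V'\subset V$ of codimension at most $s$ such that $(\E[v^2/\nu_1])^{1/2}\le A\,\E|v|$ for all $v\in V'$.
\end{lemma}

\begin{proof}
Assume $d\ge1$ and take Lewis's basis. For $x\in\R^d$, let $u_x=\sum_ix_iv_i/\nu_1$, and let $\|\cdot\|_q$ be the norm of $L^q(\nu_1Q)$. Then $\|u_x\|_2=|x|$ and $\sum_i(v_i/\nu_1)^2=d$ almost surely under $\nu_1Q$. We need $|x|\le A\|u_x\|_1$ on a subspace of codimension at most $s$.

The bound $|x|^2\le\|u_x\|_1\|u_x\|_\infty\le\sqrt d\,|x|\,\|u_x\|_1$ settles the case $s=0$. For $s\ge1$, let $T=\{x\in\Sph^{d-1}:\|u_x\|_1\le1/A\}$, which we may assume is nonempty. For $x\in T$, H\"older's inequality gives
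\[
\xi^\top x\le\|u_\xi\|_4\|u_x\|_{4/3}\le\|u_\xi\|_4\|u_x\|_1^{1/2}\|u_x\|_2^{1/2}\le\|u_\xi\|_4/\sqrt A.
\]
At each point, $u_\xi$ is Gaussian with variance $d$, so $\E_\xi\|u_\xi\|_4\le3^{1/4}\sqrt d$. Therefore
\[
\E_\xi\max_{x\in T}\xi^\top x\le3^{1/4}\sqrt{(s+1)/7}<\tfrac12\sqrt{s+1}\le s/\sqrt{s+1}.
\]
By Gordon's inequality, the kernel of some $G$ misses $T$. That kernel is the required subspace.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sphere}}

Put $s=n-m$, $\rho=(n+1)/(s+1)$ and $L=1+\log\rho$. If $\Lambda_{n+1}=0$, take $h_\theta=0$; for atomless $Q$, follow this by the last step below with a single cell. Otherwise, Lemma~\ref{lem:finite} gives a finite-dimensional $E_0$ with
\[
\sigma:=\sqrt{\Lambda_{n+1}(E_0)}\ge0.99\sqrt{\Lambda_{n+1}}.
\]

\emph{Choosing the weight and the subspace.} Choose a weight $\nu_0$ with $\lambda_{n+1}(\nu_0,E_0)\le4\sigma^2$. Scaling a weight up only lowers the eigenvalues, so we may assume $\E\nu_0=1$. Write each $f\in E_0$ as $f_1+f_2$, where $f_1$ is the projection onto the first $n$ eigenvectors of $\|\cdot\|_{\nu_0}^2$ on $E_0$. Then
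\[
N_1(f_2)\le\|f_2\|_{\nu_0}\le2\sigma\|f\|.
\]
Apply Lemma~\ref{lem:density} to $V=\{\bar f_1:f\in E_0\}$, and set
\[
\nu:=\tfrac12(\nu_0+\nu_1),\qquad E:=\{f\in E_0:\bar f_1\in V'\}.
\]
The seminorms $N_p$ now refer to this $\nu$. By \eqref{eq:interlace}, $\Lambda_{m+1}(E)\ge\sigma^2$. For a unit vector $f\in E$, the bounds $\nu\ge\nu_1/2$ and $\nu\ge\nu_0/2$ give
\begin{equation}\label{eq:n2}
N_2(f)\le\sqrt2\,\bigl(7\rho N_1(f_1)+2\sigma\bigr)\le\sqrt2\,\bigl(7\rho\,(N_1(f)+2\sigma)+2\sigma\bigr).
\end{equation}

\emph{From $L^p$ to $L^1$.} Let $p=1+1/(18L+1)$ and $t=\sigma/\sqrt{20L}$. Since $L\ge1$, we have $t^2<(p-1)\sigma^2$. Lemma~\ref{lem:morse} gives an odd continuous family of unit vectors $g_\theta\in E$ with $N_p(g_\theta)\ge t$. We claim that
\begin{equation}\label{eq:n1}
N_1(g_\theta)\ge e^{-5/9}\,t\ge\frac{\sigma}{7.8\sqrt L}.
\end{equation}
This is clear if $N_1(g_\theta)>\sigma$. Otherwise \eqref{eq:n2} gives
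\[
N_2(g_\theta)\le33\rho\sigma=33\sqrt{20}\,\rho\sqrt L\;t\le e^{5L}t,
\]
because $33\sqrt{20}<e^5$ and $\rho\sqrt L\le e^{2(L-1)}$. For our $p$, H\"older's inequality reads $N_p^{9L+1}\le N_1^{9L}N_2$. Hence $N_1(g_\theta)^{9L}\ge e^{-5L}t^{9L}$, which is \eqref{eq:n1}.

\emph{From functions to splits.} For $\eta>0$, let $c_\theta$ be $\bar g_\theta/\eta$ clipped to $[-1,1]$, and let $h_\theta=\frac12(c_\theta-\E c_\theta)$. This is a split, and it is odd and continuous in $\theta$. Moreover,
\[
\|2\Gamma h_\theta\|\ge2\E[h_\theta\bar g_\theta]=\E[c_\theta\bar g_\theta]\ge N_1(g_\theta)-\eta.
\]
Since $0.99/7.8>1/8$, a small $\eta$ gives the stated bound.

\emph{Disjoint groups.} Let $Q$ be atomless. The projection of $\phi$ onto $E$ has bounded range in a finite-dimensional space. So, up to a null set, $\Xs$ has a finite partition into cells $B$ of positive mass, on each of which every $g_\theta$ varies by at most $\eta$. The averages $\beta_B(\theta)=(1-\eta)\E[h_\theta\mid B]$ are odd and continuous, and lie in $(-1,1)$ for $\eta<1$.

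On each cell choose a function $\zeta$ that is uniform on $[0,1]$ under $Q(\cdot\mid B)$. The polynomial $\pi_\theta(\zeta)=\sum_{i=1}^{m+1}\theta_i\zeta^i$ is nonconstant, so its level sets are null. Thus $\sign(\pi_\theta(\zeta)-z)$ is $L^1$-continuous in $(\theta,z)$. Its mean on $B$ falls strictly from $1$ to $-1$ as $z$ crosses the range of $\pi_\theta$, and so equals $\beta_B(\theta)$ at a unique $z=z_B(\theta)$. Uniqueness makes $z_B$ odd. It is also bounded with closed graph, hence continuous.

Set $h'_\theta=\sign(\pi_\theta(\zeta)-z_B(\theta))$ on $B$. These splits take values in $\{-1,1\}$ and are odd and continuous in $\theta$. The difference $h'_\theta-(1-\eta)h_\theta$ has mean zero on each cell and is bounded by $2$. Therefore
\[
\|2\Gamma h'_\theta\|\ge2\E[h'_\theta\bar g_\theta]\ge(1-\eta)\bigl(N_1(g_\theta)-\eta\bigr)-4\eta,
\]
and again a small $\eta$ suffices. \qed

\section{Proofs for Section~\ref{sec:rates}}\label{app:rates}

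The lower bounds use an averaging argument in the manner of Ismagilov (see \cite{pinkus}).

\begin{lemma}\label{lem:average}
Suppose $\sum_ih_i^2\le M^2$ almost surely and $\Gamma h_i=a_if_i$, where the $f_i$ are orthonormal and $a_1\ge a_2\ge\dots\ge0$. Then $\Lambda_{n+1}\ge M^{-2}\sum_{i>n}a_i^2$.
\end{lemma}

\begin{proof}
Fix a weight $w$, and sum \eqref{eq:upper} over the $h_i$, with $n$ in place of $m$. This gives $\sum_ia_i^2\|\Pi f_i\|^2\le M^2\lambda_{n+1}(\Sigma_w)$. The numbers $1-\|\Pi f_i\|^2$ lie in $[0,1]$ and sum to at most $n$, so the left side is at least $\sum_{i>n}a_i^2$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:rates}(i) and (ii).}
The upper bound follows from $\Lambda_j\le\lambda_j$. We have $\Gamma\bar e_i=\lambda_ie_i$ and $\sum_i\bar e_i^2\le\|\bar\phi\|^2\le4\kappa^2$. Lemma~\ref{lem:average} gives $\Lambda_{2m+1}\ge(2\kappa)^{-2}\sum_{i>2m}\lambda_i^2$. For (ii), assume $\lambda_{4m}>0$ and take $h_i=\bar e_i/\sqrt{\lambda_i}$ for $i\le4m$. Then $\sum_ih_i^2\le4mM^2$, and $\Lambda_{2m+1}\ge\lambda_{4m}/(2M^2)$. In both cases, apply Theorem~\ref{thm:main}. \qed

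\paragraph{Proof of Theorem~\ref{thm:rates}(iii).}
Let $\Xs$ be the disjoint union of the circle $\R/\mathbb Z$ and the positive integers. Let $Q$ spread mass $1/2$ uniformly on the circle and put masses $q_j\propto j^{-\alpha}$, with total $1/2$, on the integers. Let $t_1,t_2,\dots$ be $\cos2\pi x,\sin2\pi x,\cos4\pi x,\dots$, extended by zero to the integers.

Let $\Hs$ have the orthonormal basis formed by the functions $f_i=i^{-\gamma}t_i$ and the indicators $\Ind_{\{j\}}$. Its kernel is bounded because $2\gamma>1$. It is characteristic because a mean embedding determines every atom on the integers, hence the mass of the circle, and all the other Fourier coefficients.

\emph{The spectrum.} Each $f_i$ is an eigenvector of $\Sigma$ with eigenvalue $i^{-2\gamma}/4$. On the closed span of the indicators, $\Sigma=\operatorname{diag}(q)-qq^\top$, whose $j$th eigenvalue lies in $[q_{j+1},q_j]$. Since $2\gamma\ge\alpha$, merging the two lists gives $\lambda_j\asymp j^{-\alpha}$.

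\emph{The optimal residual.} A split that passes the $2n$ test functions $t_i$ and $\Ind_{\{i\}}$, $i\le n$, has
\[
\|\delta\|^2=4\sum_{i>n}i^{-2\gamma}(\E[ht_i])^2+4\sum_{j>n}q_j^2h(j)^2=O(n^{-2\gamma}+n^{1-2\alpha})=O(n^{-2\gamma}),
\]
by Bessel's inequality and $\gamma\le\alpha-1/2$. Conversely, $\Gamma t_i=\frac14i^{-\gamma}f_i$ and $\sum_{i\le2n}t_i^2\le n$. Lemma~\ref{lem:average} gives $\Lambda_{n+1}\ge(2n)^{-2\gamma}/16$. Hence $U_m\asymp\Ulin_m\asymp m^{-\gamma}$.

\emph{The eigendirections.} Let $i$ be the least index with $i^{-2\gamma}/4<\lambda_m$. Then $f_i$ is orthogonal to $e_1,\dots,e_m$, and $i^{-\gamma}\asymp m^{-\alpha/2}$. The split $h=t_i$ has $\delta=\frac12i^{-\gamma}f_i$, so it passes these criteria with a residual of order $m^{-\alpha/2}$. Inequality \eqref{eq:upper} with $w=1$ gives the matching upper bound. \qed

\section{Proofs for Section~\ref{sec:power}}\label{app:power}

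\subsection{Operators as Populations}

Given $S$ with columns $S_1,\dots,S_N$, let $Q$ be uniform on $\{1,\dots,N\}\times\{+,-\}$, and use the kernel with feature map $\phi(i,\pm)=\pm\frac N2S_i$. A split $h$ has $\delta=Su$, where $u_i=\frac12(h(i,+)-h(i,-))\in[-1,1]$. Every $u$ in the cube arises from the split $h(i,\pm)=\pm u_i$. For this population,
\begin{equation}\label{eq:dictionary}
\gel_n(S)\le\Ulin_n,\qquad U_m\le\man_m(S),\qquad \app_n(S)\le2\sqrt{\Lambda_{n+1}}.
\end{equation}
The first inequality holds because linear criteria are linear in $u$ on the splits $h(i,\pm)=\pm u_i$. For the second, use the coordinates of $\psi(u)-\psi(-u)$ as criteria. When they vanish, the decoder returns the same point for $u$ and $-u$, so its error is at least $\|Su\|$. The third is \eqref{eq:upper}, with the approximation $(I-\Pi)S$.

Theorem~\ref{thm:power}(i) now follows from \eqref{eq:main} and \eqref{eq:dictionary}, since $\gel_n\le\app_n$ always holds.

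For (ii), it suffices to find $S$ with $\gel_n(S)>0$ and $\gel_n(S)\ge c\sqrt L\man_m(S)$. Then \eqref{eq:dictionary} gives the population, and (i) gives positivity. Adding $\epsilon^2\Ind[x=x']$ to the kernel makes it characteristic and raises each MMD by at most $2\epsilon$. For small $\epsilon$, this at most halves $c$.

\subsection{A Norm with Few Facets}

The construction uses the hashing scheme of CountSketch \cite{ccf}. Write $|\cdot|$ for the Euclidean norm.

\begin{lemma}\label{lem:norm}
Let $K\le d$ be powers of two. There is a norm $\|\cdot\|_*\le\|\cdot\|_1$ on $\R^d$ that is a maximum of the absolute values of $2^Kd^6$ linear forms, such that
\[
\|x\|_*\le1\quad\Longrightarrow\quad\sum_i\min(x_i^2,K^{-2})\le4/K.
\]
\end{lemma}

\begin{proof}
Index the coordinates by the field with $d$ elements. One bit of a random polynomial of degree at most three gives four-wise independent uniform signs $\sigma_i$. Taking $\log_2K$ bits of an independent random polynomial of degree at most one gives pairwise independent uniform labels $b_i\in\{1,\dots,K\}$. There are $d^6$ outcomes. Define
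\[
\|x\|_*:=\max_{\sigma,b}\ \sum_{l=1}^K\Bigl|\sum_{i:\,b_i=l}\sigma_ix_i\Bigr|.
\]
This is at most $\|x\|_1$, and choosing a sign for each label gives $2^Kd^6$ linear forms.

Let $x\ne0$, $z=K\sum_i\min(x_i^2,K^{-2})$ and $W_l=\sum_{i:\,b_i=l}\min(x_i^2,K^{-2})$. Expectations in this proof are over $\sigma$ and $b$. H\"older's inequality gives $\E|Y|\ge(\E Y^2)^{3/2}/(\E Y^4)^{1/2}$ for any bounded $Y\not\equiv0$. Given $b$, the $l$th inner sum has $\E Y^4\le3(\E Y^2)^2$ and $\E Y^2\ge W_l$. Its mean absolute value is therefore at least $\sqrt{W_l/3}$.

Pairwise independence gives $\E W_l=z/K^2$ and $\E W_l^2\le(z^2+z)/K^4$. The same H\"older bound, with $Y=\sqrt{W_l}$, yields $\E\sqrt{W_l}\ge z/(K\sqrt{z+1})$. Summing over $l$, we get $\|x\|_*\ge z/\sqrt{3(z+1)}$. So $\|\cdot\|_*$ is a norm, and $\|x\|_*\le1$ forces $z\le4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:power}(ii)}

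In this proof put $s=n-m+1$, so that $L=1+\log(1+m/s)$.

If $m/s<2^{265}$, then $L$ is bounded, and the identity $\ell_\infty^N\to\ell_2^N$ with $N=2n+2$ suffices. Indeed, $\man_m\le\sqrt N$. An extreme point of a central section of the cube of codimension at most $n$ has at least $N-n$ coordinates equal to $\pm1$, so $\gel_n\ge\sqrt{N/2}$.

Otherwise, let $K$ be the largest power of two with $2^{265K}\le m/s$. Then $K$ is at least a universal multiple of $L$. Set
\[
d=2^{44K},\qquad D=ds,\qquad N=m+D-8Ks.
\]
Write $x\in\R^D$ as $s$ blocks $x^1,\dots,x^s\in\R^d$. Since $N\ge m\ge s\,2^Kd^6$, the linear forms of Lemma~\ref{lem:norm}, padded with zeros, give an injective linear map $J:\R^D\to\R^N$ with
\[
\|Jx\|_\infty=\max_l\|x^l\|_*\le\max_l\|x^l\|_1=:\|x\|_{\infty,1}.
\]
Choose linear coordinates $(X(u),Y(u))\in\R^D\times\R^{N-D}$ on $\R^N$ with $X(Jx)=x$ and $Y(Jx)=0$. For $t\ge1$, define $S_t:\ell_\infty^N\to\ell_2^N$ by $S_tu=(X(u),tY(u))$.

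\emph{A continuous encoder.} For $u$ in the cube, let $u_0$ be the point of least Euclidean norm in the cube with $Y(u_0)=Y(u)$. It is a continuous function of $Y(u)$, because the nonempty parallel slices of a polytope vary continuously and the minimizer is unique. Write $(u-u_0)/2=Jx$. Then every block has $\|x^l\|_*\le1$.

Let $\soft(x)_i=\sign(x_i)(|x_i|-1/K)_+$. By Lemma~\ref{lem:norm}, each block of $\soft(x)$ has at most $4K$ nonzero entries, and $|x-\soft(x)|^2\le4s/K$. Encode $u$ by $Y(u)$ and, for each block $z$ of $\soft(x)$, the moments $\sum_{i=1}^di^{\,j}z_i$ with $0\le j<8K$. This uses $N-D+8Ks=m$ numbers.

By the Vandermonde determinant, the moments are injective on vectors with at most $4K$ nonzero entries. Their inverse is continuous on any compact set of such vectors. So $S_t(u_0+2J\soft(x))$ is a continuous function of the code, and Tietze's theorem extends it to $\R^m$. Its error is $2|x-\soft(x)|$. Hence
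\begin{equation}\label{eq:man}
\man_m(S_t)\le4\sqrt{s/K}\qquad\text{for every }t.
\end{equation}

\emph{Linear measurements.} Suppose that $\gel_n(S_t)<\sqrt s/6$ for all $t$. Choose subspaces of dimension $N-n$ that witness this, and take a subsequential limit as $t\to\infty$. On the limit subspace, $Y=0$ and $|X(u)|\le\frac{\sqrt s}6\|u\|_\infty$. It therefore equals $JZ$, where $Z\subset\R^D$ has codimension $j=D-N+n<9Ks$ and
\begin{equation}\label{eq:contra}
|x|\le\tfrac{\sqrt s}6\,\|x\|_{\infty,1}\qquad\text{for all }x\in Z.
\end{equation}

We refute this by a packing argument like that of \cite{fpru}. Consider the $d^s$ vectors whose blocks are standard basis vectors. At most $2^sd^{s/2}$ of them differ from a given one in fewer than $s/2$ blocks. A greedy choice gives a family, any two members of which differ in at least $s/2$ blocks, of size at least
\[
(\sqrt d/2)^s\ge2^{21Ks}>5^{9Ks}>5^j.
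\]
The family maps into the unit ball of the $j$-dimensional quotient of $(\R^D,\|\cdot\|_{\infty,1})$ by $Z$. By comparing volumes, this ball holds at most $5^j$ points with mutual distances above $1/2$. So there are distinct members $x,x'$ and a vector $v$ with $\|v\|_{\infty,1}\le1/2$ and $x-x'-v\in Z$. But
\[
|x-x'-v|\ge\sqrt s-\tfrac12\sqrt s=\tfrac12\sqrt s,\qquad \|x-x'-v\|_{\infty,1}\le\tfrac52,
\]
which contradicts \eqref{eq:contra}.

Thus some $t$ has $\gel_n(S_t)\ge\sqrt s/6$. With \eqref{eq:man}, this gives
\[
\gel_n(S_t)\ge\frac{\sqrt K}{24}\,\man_m(S_t)\ge c\sqrt L\,\man_m(S_t),
\]
as required. \qed

\end{document}
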